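# HOPF'S FORMULA WITHOUT CONVEXITY: A FAST ALGORITHM IN ONE DIMENSION AND UNDECIDABILITY IN FIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Hamiltonian or the initial datum is convex, Hopf's formulas solve $u_t+H(Du)=0$ in closed form and lead to fast algorithms. We study what remains when neither is convex.

In one dimension, for any Lipschitz Hamiltonian and any initial slope of bounded variation, we compute the viscosity solution at a given time, on a bounded interval, with uniform error $\varepsilon$ in $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ arithmetic operations. This is optimal up to the logarithms. The same cost gives $L^1$ error $\varepsilon$ for scalar conservation laws with $BV$ data and any $C^{1,1}$ flux. For merely Lipschitz data the cost is, up to logarithms, $\varepsilon^{-1}$ if $H$ has finitely many convex or concave pieces, and $\varepsilon^{-1-1/k}$ if $H\in C^k$.

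In five dimensions we construct a piecewise linear Riemann datum for $u_t+\min_i|u_{x_i}|=0$ such that no algorithm decides whether $u(x,1)=0$ at a given rational point. No finite combination of arithmetic operations, infima and suprema represents this solution.

**Key words.** Hopf's formula, Legendre–Fenchel transform, nonconvex Hamilton–Jacobi equation, conservation laws, front tracking, undecidability

**AMS subject classifications.** Primary, 49L25, 35L65, 65M15; Secondary, 65Y20, 03D35

**1. Introduction.** Convexity is what makes the Cauchy problem

$$u_t+H(Du)=0\ \text{ in }\mathbb R^d\times(0,\infty),\qquad u(\cdot,0)=u_0,\tag{1.1}$$

solvable in closed form. Let $u_0$ be Lipschitz, let $H$ be continuous, and denote the Legendre–Fenchel transform by a star. The viscosity solution is

$$u(x,t)=(u_0^*+tH)^*(x)\qquad\text{if }u_0\text{ is convex},\tag{1.2}$$

$$u(x,t)=\inf_z\{u_0(z)+(tH)^*(x-z)\}\qquad\text{if }H\text{ is convex}\tag{1.3}$$

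(see [H], [BE]). Corrias [C], building on the fast transform of Brenier [Br], turned these formulas into numerical methods without time stepping, with error estimates of order $N^{-1}$. On the line they cost $O(N\log N)$ operations for $N$ points; see also [Lc]. Her test on the Buckley–Leverett equation shows where the approach stops: the flux is not convex, and (1.2) applies only because the initial saturation is monotone.

We ask whether the low cost, and the formulas themselves, survive without convexity.

For the first question let $d=1$, $|u_0'|\le1$, and let $H$ be Lipschitz on $[-1,1]$. We replace convexity by any one of the hypotheses below. The table gives the number of operations that suffice to compute $u(\cdot,T)$ on a bounded interval with uniform error $\varepsilon$ (Theorems 3.1 and 3.3).

| | Hypothesis | Operations |
|---|---|---|
| $(H_1)$ | $u_0'$ has bounded variation | $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ |
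| $(H_2)$ | $H$ consists of finitely many convex or concave pieces | $O(\varepsilon^{-1}\log^6\varepsilon^{-1})$ |
| $(H_3)$ | $H\in C^k([-1,1])$, $k\ge2$ | $O(\varepsilon^{-1-1/k}\log^7\varepsilon^{-1})$ |

An operation is an exact arithmetic operation, a comparison, a memory access, or an evaluation of $H$ or $u_0$. The first two bounds are optimal up to logarithms. Under $(H_1)$, if $H'$ is Lipschitz, we also obtain at the same cost the entropy solution $v=u_x$ of $v_t+H(v)_x=0$, with $L^1$ error $\varepsilon$.

For comparison, the classical estimates for monotone difference schemes [CL2], [K] lead to $\varepsilon^{-4}$ operations. Front tracking [D], [HHH], [HR] with $N$ nodes has error $O(N^{-1})$ for $BV$ data [Lu], but for a general nonconvex flux the available bound on its work is quadratic in $N$; see [RSW]. Other methods without time stepping are proposed in [Bo], for convex fluxes, and in [LM]. We know of no earlier method with this accuracy and an almost linear cost bound for arbitrary flux and nonmonotone data. Our algorithm produces exactly the front tracking solution, while using (1.2) locally to avoid visiting every collision.

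For the second question, Hopf-type bounds and formulas under special structure are given in [BO] and [BFa], and a generalized envelope construction in [E]. The representation by differential games [ES] needs no convexity, but it optimizes over infinite-dimensional sets of strategies. We prove that no finite inf–sup formula exists in general. For $d=5$ and

$$H(p)=\min_{1\le i\le5}|p_i|,\tag{1.4}$$

a single piecewise linear, positively homogeneous datum makes the equality $u(x,1)=0$ undecidable (Theorem 4.1). The proof uses the simulation of machines by piecewise affine maps [Mo], [KCG], which was carried over to piecewise constant vector fields in [AMP]. Here the equation does not depend on $x$, so the whole machine must be stored in the datum. For this we use chains of rays modelled on Tartar's configuration in separate convexity [T], [MP].

Section 2 contains the exact algorithm and §3 the error estimates. Undecidability is proved in §4.

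**2. The fan tracking algorithm.** In this section and the next, $d=1$.

**2.1. The polygonal problem.** Let $P=\{p_0<\dots<p_m\}$, $m\ge2$, and let $H$ be affine between consecutive nodes of $P$. Let $u_0$ be continuous and piecewise affine, with successive slopes $p_{k_0},\dots,p_{k_n}$. We call (1.1) with these data a *polygonal problem*, and we measure the variation of the slope in nodes:

$$V=V(u_0):=\sum_{i=1}^n|k_i-k_{i-1}|.$$

THEOREM 2.1. *For every polygonal problem and every $T>0$, the function $u(\cdot,T)$ can be computed exactly with $O((m+V)\log^2(m+V))$ operations. The constant is absolute.*

We first recall the classical description of the solution ([D], [HHH], [HR, Chap. 2]; see [KR] for its identification with the viscosity solution). On $\mathbb R\times[0,T]$ it has finitely many affine pieces, called *faces*. Each lies in a *plane*

$$\ell(x,t)=px-tH(p)-g,\qquad p\in P.$$

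Faces are separated by *fronts*. A front with left slope $a$ and right slope $b$ has speed $(H(b)-H(a))/(b-a)$ and satisfies the *chord condition*: between $a$ and $b$, the graph of $H$ lies on or above its chord if $a<b$, and on or below it if $a>b$.

A *collision* is a point where one or more consecutive faces shrink to length zero. Let $(x_*,t_*)$ be a collision or an initial corner, and let $a,b$ be the slopes of $u(\cdot,t_*)$ to its left and right. If $a\le b$, then nearby, for $t\ge t_*$,

$$u(x,t)=u(x_*,t_*)+\max_{a\le p\le b}\{p(x-x_*)-(t-t_*)H(p)\}.\tag{2.1}$$

If $a>b$, one takes the minimum over $[b,a]$. The slopes of the newborn faces are therefore the vertices, strictly between $a$ and $b$, of the convex or concave envelope of $H$ on that interval. We call the ordered list of their planes the *fan* of the corner. It may be empty.

A bounded face is *turning* if its slope is larger than those of both neighbours, or smaller than both. A collision is a *cancellation* if a turning face vanishes in it, and an *absorption* otherwise. The following observation is standard in front tracking.

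LEMMA 2.2. *An absorption creates no face. There are at most $V(u_0)/2$ cancellations. Neither $V(u(\cdot,t))$ nor the number of turning faces increases with $t$.*

*Proof.* In an absorption the slopes $a=a_0,\dots,a_r=b$ are strictly monotone, say increasing. The fronts converge, so their speeds strictly decrease from left to right. The polygon with vertices $(a_i,H(a_i))$ is thus concave, and it lies below $H$ by the chord condition. Hence the convex envelope of $H$ on $[a,b]$ is the chord, and the fan is empty.

Every use of (2.1) replaces part of the sequence of slopes by a monotone sequence with the same ends. This increases neither quantity in the statement. In a cancellation the part replaced is not monotone, so $V$ drops by at least 2. □

*Remark* 2.3. The number of absorptions can be quadratic. Take $P=\{0,\dots,n+1\}$, with $H(k)=\eta k^2$ for $k\le n$ and $H(n+1)=H(n)-1$. Let $u_0'=0$ for $x<0$, let $u_0'=n+1$ on the intervals $(2i-1,2i)$, $1\le i\le n$, and let $u_0'=n$ elsewhere. Then $V=3n$.

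For small $\eta>0$ the origin emits $n$ almost stationary fronts, while the other fronts have speed $-1$. The first of these absorbs the $n$ slow fronts one by one, in a time that tends to zero with $\eta$, and slows to speed about $-1/(n+1)$. The second overtakes it and the $n$ slow fronts are emitted again. This happens $n$ times, giving at least $n^2$ collisions.

**2.2. Description of the algorithm.** We store consecutive planes of a fan as one object, and we do not record when individual planes in it are absorbed.

A *block* $B$ is either a single plane or a list of consecutive planes of one fan. Put $U_B=\max_{\ell\in B}\ell$ if its slopes increase, and $U_B=\min_{\ell\in B}\ell$ if they decrease. After the birth of the fan, all planes of $B$ appear in $U_B(\cdot,t)$ in their given order, and the breakpoints are affine functions of $t$.

Consider a list of blocks, and let $\Sigma$ be the sequence of all their planes. The list is *admissible* at a time $t$ without collisions if the following hold.

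1. In each block a nonempty set of consecutive planes is *alive*, and the alive planes, in order, are those of the faces of $u(\cdot,t)$. The other planes are *dead*.
2. Neighbouring planes of $\Sigma$ have different slopes. The first plane, the last plane, and every plane where the slope has a local extremum in $\Sigma$ each form a block by themselves.
3. Let $\lambda$ be dead, and let $\ell,\ell'$ be the nearest alive planes on its left and right. At the front between $\ell$ and $\ell'$ we have $\lambda\le u$ if the slope increases across the front, and $\lambda\ge u$ if it decreases.

By condition 2, each turning face is a block by itself, and the slopes are strictly monotone along any two adjacent blocks $A,B$. Hence the equation

$$U_A(x,t)=U_B(x,t)$$

has a unique solution $x=\xi_{AB}(t)$, which is continuous in $t$.

LEMMA 2.4. *Suppose that a list is admissible just after time $s$, and let $A,B,C$ be consecutive blocks.*

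(i) *The list remains admissible until some block loses its last alive plane. Until then, the faces of $B$ cover $[\xi_{AB}(t),\xi_{BC}(t)]$, and $u=U_B$ there.*

(ii) *The set $\{t>s:\xi_{AB}(t)<\xi_{BC}(t)\}$ is an interval $(s,\tau_B)$, with $s<\tau_B\le\infty$.*

*Proof.* Let $\lambda,\ell,\ell'$ be as in condition 3, just after time $s$, in the increasing case. For some $\vartheta\in(0,1)$ the function $\lambda-\vartheta\ell-(1-\vartheta)\ell'$ is independent of $x$. It is nonpositive at time $s$, as one sees at the front, and nonincreasing in $t$ by the chord condition. Thus

$$\lambda\le\max(\ell,\ell')\qquad\text{on }\mathbb R\times[s,\infty).\tag{2.2}$$

The decreasing case is symmetric. In particular, condition 3 persists between collisions.

As long as no block loses its last alive plane, every collision is an absorption. It has a single outgoing front. The inequality in condition 3 holds at the collision point, both for the planes that die there and for the dead planes attached to the incoming fronts. It therefore holds along the outgoing front. A face whose two neighbours belong to its own block is expanding and cannot vanish, so the alive planes of a block remain consecutive. This proves admissibility.

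If $B$ has increasing slopes, $u$ is the maximum of its alive planes on the interval they cover. A dead plane on their left has smaller slope than all of them, and is at most $u$ at the left endpoint. It is therefore at most $u$ on the whole interval. The same argument applies on the right. Thus $u=U_B$ on the interval, and continuity of $u$ identifies its endpoints. This proves (i).

For (ii), consider the set

$$\Omega=\{(x,t):t>s,\ \xi_{AB}(t)<x<\xi_{BC}(t)\}.$$

If $B=\{\ell\}$ is a local minimum of the slope, $\Omega$ is defined by $t>s$ and $\max_{\lambda\in C}\lambda<\ell<\min_{\lambda\in A}\lambda$. It is open and convex, and it meets all times slightly larger than $s$.

If the slopes increase along $A,B,C$, then $\Omega$ is the union over $\ell\in B$ of the open convex sets

$$\Omega_\ell=\{t>s,\ \ell>U_A,\ \ell>U_C\}.$$

By (2.2), only the planes alive just after $s$ are needed in this union. For each of them, $\Omega_\ell$ contains the interior of the corresponding face at all times slightly larger than $s$.

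In both cases the projection of $\Omega$ on the time axis is an open interval starting at $s$. The two remaining cases are symmetric. □

The algorithm starts with one block for each piece of $u_0$ and one for each nonempty initial fan. It keeps the times $\tau_B$ of all inner blocks in a priority queue. While $t_*:=\min_B\tau_B<T$, it performs the following steps.

*Step 1.* Extract all blocks with $\tau_B=t_*$ and divide them into maximal groups of consecutive blocks. Compute the intervals covered at time $t_*$ by the surviving neighbours of each group.

*Step 2.* Delete every group that contains no turning face.

*Step 3.* For each other group, let $A$ and $C$ be its surviving neighbours. In each of these keep only the planes that give $U_A(\cdot,t_*)$, respectively $U_C(\cdot,t_*)$, on a nondegenerate part of its interval. Detach the last plane of $A$ and the first plane of $C$ as blocks by themselves. Replace the group by the fan between these two planes, omitting it if empty. If the two planes coincide, keep one copy.

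*Step 4.* Recompute $\tau_B$ for each block that is new, has changed, or has a new or changed neighbour.

**2.3. Cost of the algorithm.** The next lemma uses the common tangent search of [OL] and the parametric search of [Me]. We include both arguments.

LEMMA 2.5. *After $O(m\log m)$ preliminary operations:*

(i) *the fan of any corner can be set up in $O(\log m)$ operations, so that its $i$th plane is available in $O(1)$ operations;*

(ii) *$\xi_{AB}(t)$ can be computed in $O(\log m)$ operations, for any $t$ not earlier than the birth of $A$ and $B$;*

(iii) *$\tau_B$ can be computed in $O(\log^2m)$ operations.*

*Proof.* We first prove (ii), assuming access to each plane in constant time. Suppose the slopes increase, and choose $q$ strictly between those of $A$ and those of $B$. Then $\alpha(x)=U_A(x,t)-qx$ decreases and $\beta(x)=U_B(x,t)-qx$ increases. Let $a,b$ be median breakpoints of $\alpha,\beta$. By monotonicity,

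$$\alpha(a)\ge\beta(b)\ \Rightarrow\ \xi_{AB}\ge\min(a,b),\qquad \alpha(a)<\beta(b)\ \Rightarrow\ \xi_{AB}\le\max(a,b).$$

In either case we can discard half the breakpoints of one list without changing the crossing point. When one list is a single plane, ordinary bisection finishes the search. All branchings depend on signs of affine functions of $t$, and the result is the crossing of two planes, again affine in $t$.

For (i), bisect the index set recursively. Suppose $[i,j]$ is divided into $[i,c]$ and $[c+1,j]$. For $i\le k<c$, define the parent of $k$ to be the second vertex of the convex envelope of $H$ on $[p_k,p_c]$. The vertices of that envelope then form the path from $k$ to the root $c$. One convex hull scan from right to left computes all parents in linear time. After linear preprocessing of a rooted tree, the ancestor of any vertex at any given depth can be found in constant time [BF]. We treat $[c+1,j]$ and the concave envelopes in the same way. The total cost is $O(m\log m)$.

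Given a corner, find the division that separates its two slopes. Formula (2.1), at unit time after birth, is then the maximum (or minimum) of two functions whose planes are available in constant time. Find their crossing by (ii), and locate it among the breakpoints of each by bisection. The fan is an initial part of the first list followed by a final part of the second, with the two end planes omitted. A block is stored as a fan and two positions in it.

For (iii), Lemma 2.4(ii) lets us decide in $O(\log m)$ operations whether a given $r>s$ satisfies $r<\tau_B$. Run the procedure of (ii), for both $\xi_{AB}$ and $\xi_{BC}$, on an unspecified time $t$ slightly smaller than $\tau_B$, or sufficiently large if $\tau_B=\infty$. Each branching asks for the sign of a known affine function of $t$. If the function is not constant, one decision applied to its zero gives the sign; zeros $r\le s$ need no test.

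After $O(\log m)$ decisions we have an affine function equal to $\xi_{BC}-\xi_{AB}>0$ for those $t$. If it decreases, its zero is $\tau_B$. Otherwise $\tau_B=\infty$. □

*Proof of Theorem* 2.1. The initial list is admissible just after time zero. Suppose the current list is admissible. By Lemma 2.4, the next time at which a block loses its last alive plane is $t_*$, and the blocks concerned are exactly those extracted in Step 1. Each group collapses to one point, and different groups collapse to different points.

A group without a turning face takes part in an absorption. Deleting it preserves admissibility, by the proof of Lemma 2.4(i). Every cancellation at time $t_*$ corresponds to one of the other groups. Step 3 removes all dead planes attached to its incoming fronts and inserts the faces prescribed by (2.1). New local extrema of the slope can occur only at the two detached planes. The new list is therefore admissible just after $t_*$.

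Initially there are at most $2V+1$ blocks, and each cancellation adds at most three. By Lemma 2.2, $O(V)$ blocks are extracted in all. Each extraction accounts for a bounded number of bisections, queue operations and applications of Lemma 2.5. This costs $O(V\log^2(m+V))$ in total.

When the algorithm stops, we compute the interval of each block at time $T$, locate its endpoints among the breakpoints of the block, and list the pieces between them. By Lemma 2.2 there are at most $V+1$ pieces. □

**3. Application to Hamilton–Jacobi equations and conservation laws.** Let $|u_0'|\le1$, and let $H$ have Lipschitz constant $\Lambda$ on $[-1,1]$. Fix $R,T>0$ and an integer $R'\ge R+\Lambda T$. Let $N\geq2$ be a power of 2. Constants may depend on $R,T,\Lambda$ and the bounds in the hypotheses, but not on $N$.

If $\tilde u$ solves a second problem with the same Lipschitz bounds, the comparison principle and finite speed of propagation [CL1] give

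$$\|(u-\tilde u)(\cdot,T)\|_{L^\infty(-R,R)}\le\|u_0-\tilde u_0\|_{L^\infty(-R',R')}+T\|H-\tilde H\|_{L^\infty(-1,1)}.\tag{3.1}$$

**3.1. Initial slope of bounded variation.**

THEOREM 3.1. *Under $(H_1)$, one can compute with $O(N\log^2N)$ operations a piecewise affine function $u_N$ such that*

(i) $\|u(\cdot,T)-u_N\|_{L^\infty(-R,R)}\le cN^{-1}$;

(ii) $\|u_x(\cdot,T)-u_N'\|_{L^1(-R,R)}\le cN^{-1}$ *if $H'$ is Lipschitz;*

(iii) $\|u(\cdot,T)-u_N\|_{L^\infty(-R,R)}\le cN^{-2}$ *if $H'$ and $u_0'$ are Lipschitz.*

*Proof.* Let $\tilde H$ be the piecewise affine interpolant of $H$ on $P=[-1,1]\cap N^{-1}\mathbb Z$. Divide $[-R',R']$ into cells of length $1/N$. On each cell replace the chord of $u_0$ by a broken line with the same endpoints and at most two pieces, whose slopes are consecutive nodes of $P$ enclosing the slope of the chord. It lies within $N^{-2}$ of the chord. Extend the resulting function $\tilde u_0$ affinely to $\mathbb R$.

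The chord slopes are cell averages of $u_0'$, so $V(\tilde u_0)\le N\,\mathrm{TV}(u_0')+cN$. Theorem 2.1 computes $u_N:=\tilde u(\cdot,T)$ at the stated cost. Estimates (i) and (iii) follow from (3.1) and the usual interpolation bounds.

For (ii), we have $\|u_0'-\tilde u_0'\|_{L^1(-R',R')}\le c/N$ and $\mathrm{Lip}(H-\tilde H)\le c/N$. The change of datum is controlled by the local $L^1$ contraction. The change of flux alters the entropy solution by at most $T\,\mathrm{Lip}(H-\tilde H)\,\mathrm{TV}(\tilde u_0')$ in $L^1$ [Lu]. □

*Remark* 3.2. Under $(H_1)$ or $(H_2)$, a deterministic algorithm using point values needs at least $c/\varepsilon$ operations to guarantee uniform error $\varepsilon$. Take $H=0$ and $u_0=0$. With fewer evaluations, some subinterval of $(-R,R)$ of length $6\varepsilon$ is not sampled. A hat function of height $3\varepsilon$ on that interval then produces the same output, and the variation of its slope is 4.

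**3.2. Lipschitz initial condition.** Without $(H_1)$, the preceding construction can have $V$ of order $N^2$. We avoid this by starting with a coarse Hamiltonian and refining it as the equation damps the oscillations of the datum.

THEOREM 3.3. *Assume $(H_2)$ and put $\theta=0$, or assume $(H_3)$ and put $\theta=1/k$. One can compute with $O(N^{1+\theta}\log^5N)$ operations a piecewise affine function $u_N$ such that*

$$\|u(\cdot,T)-u_N\|_{L^\infty(-R,R)}\le cN^{-1}\log N.$$

For an interval $J\subset[-1,1]$, let $\omega_H(J)$ be the uniform distance on $J$ from $H$ to the affine functions, and let $\lambda_J$ attain it. Our hypotheses enter only through the bound

$$\mathrm{TV}_J(H-\lambda_J)\le c\,\omega_H(J)^{1-\theta}.\tag{3.2}$$

Under $(H_2)$ this holds because $H-\lambda_J$ has a bounded number of monotone pieces. Under $(H_3)$ it follows by applying to $g=H-\lambda_J$ the Landau–Kolmogorov inequality on $J$,

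$$\|g'\|_\infty\le c_k\bigl(|J|^{-1}\|g\|_\infty+\|g\|_\infty^{1-1/k}\|g^{(k)}\|_\infty^{1/k}\bigr).$$

We also need a polygonal version of the length estimate of Marconi [Ma]. Write $\langle a,b\rangle$ for the closed interval with endpoints $a,b$, in either order.

LEMMA 3.4. *Let $w$ solve a polygonal problem with Hamiltonian $\tilde H$ on $[0,\tau]$, with slopes in $[-1,1]$ and all fronts in $(-\rho,\rho)$. Let $q_0,\dots,q_r$ be the slopes of the unbounded and turning faces of $w(\cdot,\tau)$, from left to right. There are points $-\rho\le y_0<\dots<y_r\le\rho$ such that*

$$\tau\,\omega_{\tilde H}\bigl(\langle q_i,q_k\rangle\cap\langle q_k,q_l\rangle\bigr)\le y_l-y_i\qquad(i<k<l).$$

*Proof.* We may assume $r\ge2$. The $q_i$ are alternately local maxima and local minima. For each maximum we construct a continuous curve $\gamma_i:[0,\tau]\to[-\rho,\rho]$, ending in its face, along which both one-sided space derivatives of $w$ are at least $q_i$.

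Proceed backward in time. Between consecutive collision times the sequence of slopes is fixed, and we move through faces of increasing slope until we reach a local maximum. That face was not born at the earlier of the two times, since newborn faces have intermediate slopes. It has positive length then, and we can continue inside it. The same applies at time zero.

For each minimum construct in the same way a curve along which the derivatives are at most $q_i$. Adjacent curves cannot meet, so all the curves keep their order. Put $y_i=\gamma_i(0)$.

Let the intersection in the statement be $[a,b]$, with $a<b$. By symmetry assume $q_k=a$ and $q_i,q_l\ge b$. Replace $k$ by an index minimizing $q$ on $[i,l]$. Then replace $i$ and $l$ by indices maximizing $q$ on $[i,k]$ and $[k,l]$. This does not increase $y_l-y_i$. Now $q_k\le a$ is a local minimum and $q_i,q_l\ge b$ are local maxima.

For $a<p<b$ define

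$$M(t)=\max_{\gamma_i(t)\le x\le\gamma_k(t)}\{w(x,t)-px\},\qquad \mu(t)=\min_{\gamma_k(t)\le x\le\gamma_l(t)}\{w(x,t)-px\}.$$

Both extrema are attained in the interior. The viscosity inequalities therefore show that $M(t)+t\tilde H(p)$ is nonincreasing and $\mu(t)+t\tilde H(p)$ is nondecreasing. The function $\lambda_t(p)=w(\gamma_k(t),t)-p\gamma_k(t)$ is affine in $p$ and satisfies $\mu(t)\le\lambda_t(p)\le M(t)$. Since $|w_x-p|\le2$,

$$-2(y_l-y_k)\le\mu(0)-\lambda_0(p)\le\tau\tilde H(p)+\lambda_\tau(p)-\lambda_0(p)\le M(0)-\lambda_0(p)\le2(y_k-y_i).$$

Thus $\tau\tilde H$ is within $y_l-y_i$ of an affine function on $[a,b]$. □

*Proof of Theorem* 3.3. For $1\le j\le\log_2N$ define a node set $P_j$ as follows. Starting from $[-1,0]$ and $[0,1]$, bisect an interval whenever $H$ differs from its chord by more than $2^{-j}$ at some multiple of $1/N$ in that interval. Let $P_j$ be the set of endpoints obtained. These sets are nested, have at most $2N+1$ points, and can all be computed with $O(N\log N)$ operations. The piecewise affine interpolant $H^j$ on $P_j$ satisfies

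$$\|H-H^j\|_\infty\le2^{-j}+\Lambda/N\le c2^{-j}.$$

For an interval $J$ with endpoints in $P_j$, let $n_j(J)$ be the number of cells of $P_j$ in $J$. In each generation, at most two bisected intervals overlap $J$ without being contained in it. Those contained in $J$ have disjoint interiors, and $H-\lambda_J$ has variation greater than $2^{-j}$ on each. Hence (3.2) gives

$$n_j(J)\le c\log N\,\bigl(1+2^j\omega_H(J)^{1-\theta}\bigr)\le cN^\theta\log N\,\bigl(1+2^j\omega_H(J)\bigr).\tag{3.3}$$

For the last inequality we used $\omega^{1-\theta}\le\delta^{-\theta}(\delta+\omega)$ with $\delta=2^{-j}\ge1/N$.

Replace $u_0$ by a function with slopes $\pm1$ and $O(N)$ corners, all in $[-R',R']$, that agrees with $u_0$ at the multiples of $1/N$ in that interval. Put $t_0=0$ and $t_j=2^jT/N$ for $j\geq1$. On $[t_{j-1},t_j]$ evolve exactly with Hamiltonian $H^j$, using Theorem 2.1. This is possible because the node sets are nested. Each stage contributes at most $ct_j2^{-j}\le c/N$ to the error, which proves the estimate.

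It remains to bound $V$ at the start of each stage. For the first stage, the first bound in (3.3) gives $V\le cN\log N$. At time $t_j$, apply Lemma 3.4 to the stage just completed. Here $\tau\ge2^{j-1}T/N$ and $\rho\le c$, and $r\le cN$ by Lemma 2.2.

For $i<k<l$ and $J=\langle q_i,q_k\rangle\cap\langle q_k,q_l\rangle$ we have

$$n_{j+1}\langle q_i,q_k\rangle+n_{j+1}\langle q_k,q_l\rangle=n_{j+1}\langle q_i,q_l\rangle+2n_{j+1}(J).$$

Bisect the index range $[0,r]$ recursively and add these identities. The variation relative to $P_{j+1}$ becomes

$$V=n_{j+1}\langle q_0,q_r\rangle+2\sum_Jn_{j+1}(J),\tag{3.4}$$

with at most $r$ intervals $J$, arranged in $O(\log N)$ generations. Within a generation the index ranges do not overlap. Lemma 3.4 and the inequality $\omega_H\le\omega_{H^j}+c2^{-j}$ therefore yield

$$\sum_J\omega_H(J)\le c\tau^{-1}\log N+cr2^{-j}\le c2^{-j}N\log N.$$

By (3.3) and (3.4), $V\le cN^{1+\theta}\log^2N$. Each of the $\log_2N$ stages thus costs $O(N^{1+\theta}\log^4N)$ operations. □

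*Remark* 3.5. If both $H$ and $u_0$ are merely Lipschitz, the construction of Theorem 3.1 gives error $c/N$ with $O(N^2\log^2N)$ operations. We do not know whether an almost linear bound holds in that class. All our counts refer to exact arithmetic; rounding errors are not analyzed.

**4. Undecidability in five dimensions.** In this section $H$ is given by (1.4). Equation (1.1) then describes a front whose normal speed depends only on its normal direction.

THEOREM 4.1. *There is a continuous, positively homogeneous, piecewise linear function $u_0$ on $\mathbb R^5$, with finitely many pieces and rational coefficients, that has the following property. For a computable sequence of rational points $x_a$, $a\in\mathbb N$, ordered monotonically on a segment, the set*

$$\{a\in\mathbb N:u(x_a,1)=0\}$$

*is undecidable.*

COROLLARY 4.2. *This solution cannot be obtained from $u_0$, $H$, the coordinates and real constants by finitely many arithmetic operations, compositions, and infima or suprema over finite-dimensional semialgebraic sets. In particular, it is not given by a finite combination of Legendre–Fenchel transforms and infimal convolutions of these functions.*

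*Proof.* By the Tarski–Seidenberg theorem, a function so obtained is semialgebraic. Its zero set on a segment is a finite union of points and intervals. The set in Theorem 4.1 would then be finite or cofinite, hence decidable. □

The proof of the theorem has two parts. We first show how the equation acts on sets made of axis-parallel rays, and then build such a set from a machine.

**4.1. Persistence and erosion.** Let $G\subset\mathbb R^5$ be closed and nonempty, and let

$$u_0(x)=-\operatorname{dist}(x,G),\tag{4.1}$$

with distance in the maximum norm. Since $H\ge0$, the solution is nonincreasing in $t$. In particular $u\le u_0\le0$. Denote the coordinate vectors by $e_1,\dots,e_5$.

LEMMA 4.3. *Let $W\subset G$ be closed and nonempty. Suppose that every point of $W$ is the midpoint of a nondegenerate axis-parallel segment contained in $W$. Then $u=0$ on $W\times[0,\infty)$.*

*Proof.* Put $w=-\operatorname{dist}(\cdot,W)\le u_0$. Given $x$, take a nearest point of $W$ and the direction $e_i$ of a segment centred there. Then $w(x+se_i)\ge w(x)$ for small $|s|$. Any test function $\phi$ touching $w$ from above at $(x,t)$ therefore has $\phi_{x_i}=\phi_t=0$. Thus $w$ is a stationary subsolution, and comparison gives $w\le u\le0$. □

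LEMMA 4.4. *Let $x\ne y$ differ only in the $k$th coordinate. Let $\nu\in\mathbb R^5$ satisfy $\nu_k=0$ and $\nu_j\ne0$ for $j\ne k$. Suppose that every point of the half-open segment $[x,y)$ has a neighbourhood in which $G$ is contained in $\{w:\nu\cdot(w-x)\ge0\}$. Then, for $T\ge0$,*

$$u(y,T)<0\quad\Longrightarrow\quad u(x,T+2|x-y|)<0.$$

*Proof.* After a translation and a reflection, $x=0$ and $y=Le_k$ with $L>0$. Write $w'$ for the four coordinates other than $w_k$, and put

$$Z=\{(w,t):t\ge T,\ u(w,t)=0\}.$$

At points of $Z$, $w$ belongs to $G$ and lies outside a fixed neighbourhood of $y$. By compactness there is $\rho>0$ such that all points of $Z$ over the cylinder

$$Q=\{|w'|\le\rho,\ -\rho\le w_k\le L\}$$

satisfy $\nu\cdot w\ge0$ and $w_k<L$. Here $|w'|$ is the Euclidean norm.

Choose a $C^1$ function $\chi\ge0$ with $|\chi'|\le3/4$, $\chi(T+2L)=0$, and $\chi>L$ at $T$ and at $T+4L$. On $D=Q\times[T,T+4L]$ define

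$$\phi(w,t)=K\,\nu\cdot w+2L\rho^{-2}|w'|^2-w_k+\chi(t).$$

For large $K$ we have $|\phi_{w_j}|\ge1$ on $D$ for every $j$. Therefore

$$\phi_t+H(D\phi)\ge1/4\qquad\text{on }D.\tag{4.2}$$

Moreover $\phi>0$ on $Z\cap\partial D$. Indeed, at such points $\phi\ge L$ if $|w'|=\rho$, $\phi\ge\rho$ if $w_k=-\rho$, and $\phi\ge\chi-L>0$ at the initial and final times.

Suppose $u(0,T+2L)=0$. Then $\max_D(\kappa u-\phi)\ge0$ for every $\kappa>0$. As $\kappa\to\infty$, the maximum points accumulate only on $Z\cap\{\phi\le0\}$, so they are interior to $D$ for large $\kappa$. The subsolution inequality for the test function $\phi/\kappa$ contradicts (4.2), because $H$ is positively homogeneous. □

**4.2. Construction of the datum.** A two-counter machine has instructions numbered $q=1,\dots,q_{\max}$. An instruction halts, or increments a counter and jumps, or tests a counter and jumps according to the result, decrementing the counter if it is nonzero. We fix a machine for which it is undecidable whether it halts when started at instruction 1 with counters $(a,0)$ [Mi].

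Encode instruction $q$ and counters $(a,b)$ by

$$z=(2q+2^{-a},\,2^{-b})\in\mathcal B:=[0,2q_{\max}+1]\times[0,1].$$

An increment acts on the square $[2q,2q+1]\times[0,1]$. It halves the relevant coordinate within the square and translates to the square of the next instruction. A test acts on two parts of its square. Where the relevant coordinate equals 1, it translates; where that coordinate lies in $[0,1/2]$, it doubles it and translates. A halting instruction has no domain.

We obtain finitely many disjoint compact rational rectangles $S_1,S_2,\dots$, possibly degenerate, and a map $f:\bigcup_\alpha S_\alpha\to\mathcal B$. On each $S_\alpha$ it agrees with an invertible rational affine map $f_\alpha$. The machine halts exactly when the orbit of its code leaves $\bigcup_\alpha S_\alpha$.

Write $\hat z=(1,z)\in\mathbb R^3$, and let $A_\alpha$ be the invertible linear map with $A_\alpha\hat z=\widehat{f_\alpha(z)}$. For $\sigma=\pm1$ put

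$$C_\alpha^\sigma=\{\lambda\hat z:\sigma\lambda\ge0,\ z\in S_\alpha\},\qquad C=\bigcup_{\alpha,\sigma}C_\alpha^\sigma,\qquad F\zeta=-8^{-\alpha}A_\alpha\zeta\quad(\zeta\in C^\sigma_\alpha).$$

These cones meet only at the origin. Choose rational linear forms $b_1,\dots,b_5$ on $\mathbb R^3$ with two properties:

(a) $1\le b_j(\hat z)\le2$ for all $z\in\mathcal B$;

(b) for each $\alpha$, any three forms with distinct subscripts $j$, each equal to $b_j$ or to $b_j\circ A_\alpha$, are linearly independent.

This is possible because (a) holds in a neighbourhood of the form $(3/2,0,0)$, while (b) excludes the zeros of finitely many nonzero polynomials.

For $\zeta\in C$ and $0\le k\le5$ define

$$X_k(\zeta)=\bigl(b_1(F\zeta),\dots,b_k(F\zeta),\,b_{k+1}(\zeta),\dots,b_5(\zeta)\bigr).$$

Thus a step of the machine is performed by rewriting five coordinates, one at a time. If $F\zeta\in C$, then $X_5(\zeta)=X_0(F\zeta)$.

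For nonzero $\zeta\in C_\alpha^\sigma$, the numbers $b_j(\zeta)$ have sign $\sigma$ and the numbers $b_j(F\zeta)$ have sign $-\sigma$. Also

$$\tfrac12\,8^{-\alpha}\le|b_1(F\zeta)/b_5(\zeta)|\le2\cdot8^{-\alpha},\tag{4.3}$$

so this ratio determines $\alpha$. For $1\le k\le5$ introduce the ray of *type* $(k,\sigma)$

$$R_k(\zeta)=\{X_k(\zeta)+s\sigma e_k:s\ge0\}.$$

Its endpoint is $X_k(\zeta)$, and it contains $X_{k-1}(\zeta)$ in its relative interior. Finally let

$$G=\bigcup_{k,\sigma,\alpha}G_{k,\sigma,\alpha},\qquad G_{k,\sigma,\alpha}=\{X_k(\zeta)+s\sigma e_k:\zeta\in C_\alpha^\sigma,\ s\ge0\}.$$

The set $G$ consists of all the rays and of the five coordinate axes, which come from $\zeta=0$. It is a finite union of rational polyhedral cones, so the datum (4.1) has the form required in Theorem 4.1.

LEMMA 4.5. *For every ray $R_k(\zeta)$ there is a vector $\nu$, orthogonal to all points of the ray, with $\nu_k=0$ and $\nu_j\ne0$ for $j\ne k$, such that $G\subset\{w:\nu\cdot w\ge0\}$ near each point of the ray other than its endpoint.*

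*If $k=5$ and $F\zeta\notin C$, the inclusion also holds near the endpoint, and the points of the line just beyond the endpoint are not in $G$.*

*Proof.* Order the ten types cyclically:

$$(1,+),\dots,(5,+),(1,-),\dots,(5,-).$$

On a ray of type $(k,\sigma)$, the coordinates before the $k$th have sign $-\sigma$, and those after it have sign $\sigma$. Hence no ray meets an axis, and two rays can meet only if their types are equal or consecutive.

Suppose that $R_k(\zeta)$ meets a ray of the next type, with parameter $\zeta'$. Compare the three coordinates that are constant on both rays.

- If $k=1$, (b) gives $\zeta'=\zeta$.
- If $k=2$ or $3$, these coordinates include the first and the fifth. By (4.3) both parameters have the same index $\alpha$, and (b) gives $\zeta'=\zeta$.
- If $k=4$, (b) gives $F\zeta'=F\zeta$.
- If $k=5$, (b) gives $\zeta'=F\zeta$, so $F\zeta\in C$.

In every case the $k$th coordinate of the common point is $b_k(F\zeta)$. Thus a ray meets rays of the next type only at its endpoint.

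Now let $\zeta\in C_\alpha^\sigma\setminus\{0\}$. Let $X_k^\alpha$ be the linear map on $\mathbb R^3$ obtained by replacing $F$ with $-8^{-\alpha}A_\alpha$ in the definition of $X_k$, and put

$$E=X_k^\alpha(\mathbb R^3)+\mathbb Re_k.$$

Any three of the four coordinate forms other than the $k$th are independent. Therefore $E$ is a hyperplane, and its normal $\nu$ has $\nu_k=0$ and all other components nonzero. For $k=1$ and $k=5$, $E$ does not depend on $\alpha$.

Any cone $G_{k,\sigma,\alpha'}$ meeting $R_k(\zeta)$ lies in $E$. This is automatic for $k=1,5$, and for $k=2,3,4$ the ratio (4.3) forces $\alpha'=\alpha$.

Next consider a cone of the preceding type that meets $R_k(\zeta)$. The endpoints of all its rays lie in $E$. Again this is automatic for $k=1,5$, and for $k=2,3,4$ the first two cases above show that its index is $\alpha$. All rays of the preceding type have the same direction $e'$, which is a signed coordinate vector different from $\pm e_k$. Choose the sign of $\nu$ so that $\nu\cdot e'>0$. Then these cones lie in $\{\nu\cdot w\ge0\}$.

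There are finitely many cones and they are closed, so near a given point only the cones containing it matter. This proves the first assertion.

If $k=5$ and $F\zeta\notin C$, no cone of the next type contains the endpoint, so the inclusion holds there too. No cone of the preceding type contains it, because of the sign of the fifth coordinate. Finally, by (b), any ray of type $(5,\sigma)$ meeting the line of $R_5(\zeta)$ has $F\zeta'=F\zeta$, and so equals $R_5(\zeta)$. This proves the last assertion. □

*Proof of Theorem* 4.1. Let $z_a=(2+2^{-a},1)$ be the code of the initial configuration. Put

$$\zeta_0=\hat z_a/40,\qquad x_a=(b_1(\zeta_0),\dots,b_5(\zeta_0)),$$

and let $\zeta_{n+1}=F\zeta_n$ as long as $\zeta_n\in C$. The points $x_a$ are rational and ordered monotonically on a segment. We have $\zeta_0\in C$, since instruction 1 is not a halting instruction. The first coordinate $\lambda_n$ of $\zeta_n$ satisfies $|\lambda_n|\le8^{-n}/40$.

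Suppose the machine does not halt. Let $W$ be the union of the axes and of all the rays $R_k(\zeta_n)$. It is closed, because $\zeta_n\to0$. The endpoint of each ray is interior to the following ray. Lemma 4.3 therefore gives $u(x_a,1)=0$.

Suppose the machine halts, and let $\zeta_M$ be the first iterate outside $C$. The segments

$$[X_{k-1}(\zeta_n),X_k(\zeta_n)],\qquad 0\le n<M,\quad1\le k\le5,$$

form a path starting at $x_a$. By (a), each has length at most $3|\lambda_n|$. The path thus has length at most $\frac{15}{40}\cdot\frac87=\frac37$.

By Lemma 4.5 we can prolong the last segment slightly to a point $y\notin G$, keeping the total length below $1/2$, so that every segment satisfies the hypothesis of Lemma 4.4. Since $u(y,0)<0$, applying that lemma to the segments in reverse order gives $u(x_a,t)<0$ for some $t<1$. Hence $u(x_a,1)<0$.

Thus $u(x_a,1)=0$ if and only if the machine does not halt on $(a,0)$. □

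*Remark* 4.6. Theorem 4.1 concerns exact values; the solution can still be approximated to any prescribed accuracy. The theorem extends to $d>5$ by adding variables on which neither $H$ nor $u_0$ depends. In dimension one, Theorem 2.1 computes exact values for all rational piecewise affine problems with finitely many pieces. We leave dimensions 2, 3 and 4 open.
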